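# The fixed matrix iteration for random linear inequalities: an exact law of critical slowing down

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed matrix (FM) iteration of Dax and its inexact version (IFM), due to Lei, solve linear inequalities in a least squares sense. We determine their convergence curve near the threshold of consistency, for $m$ inequalities in $n\approx m/2$ unknowns with independent centred Gaussian data, a zero starting vector and exact arithmetic. As $m\to\infty$, the rescaled residual follows an explicit function, on time scales up to order $m$ iterations. The function is the same on both sides of the threshold. It is also the same for FM and for IFM with any fixed number $s\ge20$ of LSQR steps. For $m=2n$ the squared residual after $k$ iterations is asymptotic to $\|b\|^2/(8\sqrt k)$ when $1\ll k\ll m$, and on the scale $k\asymp m$ the iteration count has an explicit random limit. For FM we also prove that the final relaxation time on the consistent side has the exact order $(n/m-1/2)^{-2}$ when $m^{-1/2}\ll n/m-1/2\ll1$.

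**Keywords** Linear inequalities · Fixed matrix iteration · LSQR method · Random matrices · Phase transition · Average-case analysis

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The system

$$Ax\ge b \tag{1.1}$$

need not have a solution, and a standard remedy [5, 8] is to minimize

$$f(x)=\|(b-Ax)_+\|^2, \tag{1.2}$$

where $v_+$ is the componentwise positive part of $v$. We write $f^*$ for the minimum. Dax [8] and Lei [12] proposed the following methods.

**Algorithms FM and IFM($s$)** Put $x_0=0$. For $k=0,1,\dots$ do the following.

*Step 1:* Compute $y_k=(b-Ax_k)_+$.

*Step 2:* Let $u_k$ minimize $\|Au-y_k\|$. In FM the minimum is over $\mathbb R^n$. In IFM($s$) it is over the Krylov subspace $\mathcal K_s(A^TA,A^Ty_k)$, and is found by $s$ steps of LSQR [16].

*Step 3:* Put $x_{k+1}=x_k+u_k$.

Lei proved that $A^Ty_k\to0$ for every $s$. His Table 6 reports these iteration counts for random systems with $500\le m\le4000$.

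| $n/m$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| FM | 174–197 | 1042–1790 | 731–1417 | 93–136 |
| IFM(5) | 171–194 | 1087–1782 | 761–1589 | 116–165 |

The counts show no growth with $m$. They rise sharply as $n/m$ approaches $1/2$, where random systems pass from inconsistent to consistent [7, 20]. Moreover, a few LSQR steps do nearly as well as an exact solve, even where the iteration is slowest. The convergence theorem of [12] explains none of this.

We study these phenomena in the Gaussian model. Throughout, the entries of $A$ and $b$ are independent $N(0,1/m)$ variables, so that $\|b\|\to1$, and arithmetic is exact. Put $\Delta=n/m-1/2$ and

$$\rho_\xi(\tau)=\left(\frac{1-\exp(-4\xi^2\tau)}{16\xi^2}\right)^{1/4},\qquad 
\Psi_\xi(\tau)=\left(\frac1{4\rho_\xi(\tau)}-|\xi|\,\rho_\xi(\tau)\right)^2, \tag{1.3}$$

with $\rho_0(\tau)=(\tau/4)^{1/4}$. Our main result, Theorem 1, says that for $k\to\infty$ with $k=O(m)$ and $k\Delta^2=O(1)$,

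$$f(x_k)-f^*\sim\Psi_{\tilde\Delta}(k),\qquad \|Ax_k\|\sim\rho_{\tilde\Delta}(k).$$

Here $\tilde\Delta=(n-N)/m$, where $N$ is a Binomial$(m,1/2)$ variable determined by the data and the time scale. This holds for FM and for IFM($s$) with any fixed $s\ge20$. In this regime, therefore, twenty LSQR steps lose nothing against an exact solve, not even a constant factor in the number of iterations. Theorem 2 treats FM as $k\to\infty$ on a given instance.

Error bounds give linear rates for projection methods, with constants that depend on the instance [4, 13]. Gaussian comparison inequalities give one-sided rate estimates on random data [15], and the first bound in Theorem 2(b) is of that kind. Exact average-case convergence curves are known for linear equations [17], where the spectrum determines the iteration. For nonlinear gradient dynamics there are dynamical mean-field equations [1], proved for time horizons that stay fixed as the dimension grows [6]. The slowing down of gradient descent near a satisfiability threshold has been studied in physics, numerically and by scaling arguments, for the spherical perceptron and for particle systems [10, 14]. We know of no earlier derivation of (1.3), or of a limit law for the iteration count at the threshold.

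The proof reduces the iteration to one dimension. Near the threshold, all nearly feasible directions are nearly parallel. The smallest residual attainable at a given distance from the origin can be computed by a sign symmetry in the manner of Wendel [20]. We then pass to the limit as in the variational convergence of gradient flows [2, 18]. IFM is not a gradient method in any fixed metric, and it needs a further argument showing that its errors neither accumulate nor cause persistent oscillation.

Section 2 describes the random system and Section 3 the LSQR step. Section 4 proves the main theorem, Section 5 treats the asymptotic convergence factor, and Section 6 contains concluding remarks.

## 2 The random linear inequalities

All limits are taken as $m\to\infty$. "With high probability" means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability. We use two known results.

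First, if $n/m\to1/2$, the extreme eigenvalues of $A^TA$ tend to $t_\pm=3/2\pm\sqrt2$, and its empirical spectral distribution tends to

$$d\mu(t)=\frac{\sqrt{(t_+-t)(t-t_-)}}{\pi t}\,dt; \tag{2.1}$$

see [3]. In particular, with high probability the singular values of $A$ lie in $[1/4,2]$.

The second is Gordon's inequality [9], in the form used in [19]. Let $B\in\mathbb R^{q\times p}$, $h\in\mathbb R^q$ and $h'\in\mathbb R^p$ have independent $N(0,1/m)$ entries. If $\mathcal T$ is a compact set of pairs $(x,w)$ with $\|x\|=1$, then

$$\Pr\Big(\min_{\mathcal T}\|Bx-w\|<t\Big)\le2\Pr\Big(\min_{\mathcal T}\{\|h-w\|+\langle h',x\rangle\}\le t\Big). \tag{2.2}$$

For $\lambda>0$, let $x(\lambda)$ minimize $f(x)+\lambda\|x\|^2$. Let $V(\lambda)$ be the minimum, and let $J(\lambda)$ be the set of inequalities violated at $x(\lambda)$. For a set $J$ of rows, define $x^J(\lambda)$ and $V^J(\lambda)$ in the same way from $\|b_J-A_Jx\|^2+\lambda\|x\|^2$. The functions $V$ and $V^J$ are concave, with derivatives $\|x(\lambda)\|^2$ and $\|x^J(\lambda)\|^2$.

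**Lemma 1** *Fix $\lambda>0$, and let $J$ be a uniformly random set of rows, independent of $(A,b)$. Then $(J(\lambda),V(\lambda),V'(\lambda))$ has the same law as $(J,V^J(\lambda),(V^J)'(\lambda))$.*

*Proof* Fix $J$. Almost surely $b-Ax^J(\lambda)$ has no zero entry. Let $\Omega_J$ be the event that this vector is positive on $J$ and negative off $J$. The optimality condition $A^T(b-Ax)_+=\lambda x$ shows that $\Omega_J=\{J(\lambda)=J\}$ up to a null set, and that $x(\lambda)=x^J(\lambda)$ on $\Omega_J$.

Changing the signs of some rows of $(A,b)$ preserves the law of the data and the vector $x^J(\lambda)$. It changes the signs of the corresponding residuals. So exactly one of the $2^m$ sign changes produces $\Omega_J$, and

$$\Pr(\Omega_J\cap\mathcal A)=2^{-m}\Pr(\mathcal A) \tag{2.3}$$

for every event $\mathcal A$ invariant under sign changes. The lemma follows. □

We now introduce a time scale $K=K_m$ such that

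$$K\to\infty,\qquad K/m\to\beta\in[0,\infty),\qquad \sqrt K\,\Delta\to\alpha\in\mathbb R, \tag{2.4}$$

and define

$$U(\ell)=\sqrt K\,V(\ell/K),\qquad \xi_m=\sqrt K\,\frac{n-|J(1/K)|}{m},\qquad \Gamma(\ell,\xi)=\frac{\sqrt{\xi^2+2\ell}-\xi}2.$$

By Lemma 1, $|J(1/K)|$ is binomial. Hence $\xi_m$ converges in law to $\alpha+\frac12\sqrt\beta\,Z$, where $Z$ is standard normal.

**Lemma 2** *Assume (2.4). Then*

*(a) $U(\ell)=\Gamma(\ell,\xi_m)+o_P(1)$, uniformly on compact subsets of $(0,\infty)$;*

*(b) $\sup_{\ell\ge1}\ell^{-3/4}U(\ell)$ is bounded in probability;*

*(c) $\sqrt Kf^*=(-\xi_m)_++o_P(1)$.*

*Proof* Fix $J$ with $|J|=N$. Put $\lambda=\ell/K$, $Q=\lambda(A_JA_J^T+\lambda I)^{-1}$ and $T=\operatorname{tr}Q$. Then $0\preceq Q\preceq I$ and $V^J(\lambda)=b_J^TQb_J$. Gaussian integration by parts in $\mathbb E\operatorname{tr}(A_J^TQA_J)$ gives

$$\mathbb E[T(T+n-N)]=\lambda m(N-\mathbb ET)+\mathbb E\operatorname{tr}(Q-Q^2). \tag{2.5}$$

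The squared gradient of $T$ with respect to $A_J$ is $4\lambda^{-1}\operatorname{tr}(Q^3-Q^4)\le4T/\lambda$. The Gaussian Poincaré inequality therefore yields

$$\operatorname{Var}T\le\frac{4\,\mathbb ET}{m\lambda},\qquad \operatorname{Var}V^J(\lambda)\le\Big(2+\frac4{m\lambda}\Big)\frac{\mathbb ET}{m^2}. \tag{2.6}$$

Put $\bar U=\sqrt K\,\mathbb ET/m=\sqrt K\,\mathbb EV^J(\lambda)$ and $\zeta=\sqrt K(n-N)/m$. By (2.5), $(\mathbb ET)^2\le\lambda m^2+(1+(N-n)_+)\mathbb ET$, so

$$\bar U\le\sqrt\ell+\sqrt K/m+(-\zeta)_+. \tag{2.7}$$

Averaging over $J$ and using Lemma 1, we get $\mathbb EU(\ell)\le\sqrt\ell+O(1)$ uniformly in $\ell$. Thus $\sum_{j\ge0}2^{-3j/4}U(2^j)$ has bounded expectation. Since $U$ is increasing, (b) follows.

Now let $\ell$ be fixed and $\zeta$ bounded. Multiply (2.5) by $K/m^2$ and use (2.6), (2.7) and $K=O(m)$. This gives $\bar U(\bar U+\zeta)=\ell/2+o(1)$, and hence

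$$\sqrt K\,V^J(\ell/K)=\Gamma(\ell,\zeta)+o_P(1).$$

By concavity the derivatives in $\ell$ converge as well. Lemma 1 then shows that, for each fixed $\ell$,

$$U(\ell)=\Gamma(\ell,\zeta_\ell)+o_P(1),\qquad U'(\ell)=\partial_\ell\Gamma(\ell,\zeta_\ell)+o_P(1), \tag{2.8}$$

where $\zeta_\ell=\sqrt K(n-|J(\ell/K)|)/m$ is bounded in probability.

It remains to remove the dependence of $\zeta_\ell$ on $\ell$. Put $\Xi(\ell)=\ell/(2U(\ell))-U(\ell)$, so that $U(\ell)=\Gamma(\ell,\Xi(\ell))$ identically. The derivative $\Xi'$ is a continuous function of $(\ell,U,U')$ which vanishes at $(\ell,\Gamma,\partial_\ell\Gamma)$. So (2.8) gives $\Xi(1)=\xi_m+o_P(1)$, and $\Xi'(\ell)=o_P(1)$ for each $\ell$.

On an interval $[\ell_1,\ell_2]$ we have $U(\ell_1)\le U\le U(\ell_2)$ and $0\le U'\le U(\ell_1)/\ell_1$. Hence $\sup|\Xi'|$ is bounded in probability there. By dominated convergence $\int_{\ell_1}^{\ell_2}|\Xi'|=o_P(1)$, which proves (a).

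Finally, let $\lambda\downarrow0$ in Lemma 1. It follows that $mf^*$ has the law $\chi^2_{(N-n)_+}$ with $N$ binomial. So $\sqrt Kf^*$ and $(-\xi_m)_+$ have the same limit law. Also $\sqrt Kf^*\le U(\ell)$ for every $\ell$, so (a) gives $\sqrt Kf^*\le(-\xi_m)_++o_P(1)$. Two ordered random variables with the same law are equal, and (c) follows. □

The next lemma says that only one direction is nearly feasible.

**Lemma 3** *Let $n/m\to1/2$. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds with high probability. Any unit vectors $x,x'$ with $\|(-Ax)_+\|\le\delta$ and $\|(-Ax')_+\|\le\delta$ satisfy*

$$\big|\|Ax\|^2-\tfrac12\big|\le\varepsilon,\qquad\|x-x'\|\le\varepsilon.$$

*Proof* Define the linear functional $L(w)=\sqrt{2\pi/m}\,\sum_iw_i$. For a small $\varepsilon_1>0$ put

$$S=\{w\ge0:\ \|w\|\le2,\ \ |L(w)-1|\ge\varepsilon_1\ \text{ or }\ |\|w\|^2-\tfrac12|\ge\varepsilon_1\}.$$

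Apply (2.2) with $B=A$ and with $\mathcal T$ the product of the unit sphere and $S$. We have $L(h_+)\to1$, while $\|h_+\|^2$, $\|(-h)_+\|^2$ and $\|h'\|^2$ all tend to $1/2$. So, with high probability, every $w\in S$ satisfies

$$\|h-w\|^2\ge\|(-h)_+\|^2+\|h_+-w\|^2\ge\tfrac12+c$$

for some $c=c(\varepsilon_1)>0$. Hence there is $\delta_1\in(0,\varepsilon_1]$ such that, with high probability, $\operatorname{dist}(Ax,S)>\delta_1$ for every unit vector $x$. If also $\|(-Ax)_+\|\le\delta_1$, then $(Ax)_+\notin S$, and so

$$L(Ax)=1+O(\varepsilon_1),\qquad\|Ax\|^2=\tfrac12+O(\varepsilon_1). \tag{2.9}$$

Take $\delta=\delta_1/12$, and let $x,x'$ be as in the statement. Then $L(A(x+x'))=2+O(\varepsilon_1)$. Since $|L(Az)|\le6\|z\|$, we have $\|x+x'\|\ge1/6$. Therefore (2.9) applies to $(x+x')/\|x+x'\|$ as well, and it gives $\|x+x'\|=2+O(\varepsilon_1)$. Thus $\|x-x'\|^2=O(\varepsilon_1)$. Choose $\varepsilon_1$ small enough. □

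## 3 The LSQR step

Let $\mathcal L$ be the range of $A$, let $P$ be the orthogonal projector onto $\mathcal L$, and let $C$ be the restriction of $AA^T$ to $\mathcal L$. Both algorithms have the form

$$Ax_{k+1}=Ax_k+\Phi(Py_k).$$

For FM, $\Phi(g)=g$. For IFM($s$), $\Phi(g)=\Pi_gg$, where $\Pi_g$ is the orthogonal projector onto $\operatorname{span}\{Cg,\dots,C^sg\}$. In both cases $\Phi$ is homogeneous of degree one and

$$\langle g,\Phi(g)\rangle=\|\Phi(g)\|^2. \tag{3.1}$$

Let $e$ minimize $\|(-e)_+\|$ over the unit vectors of $\mathcal L$. We choose $e$ as a measurable function of $\mathcal L$ alone.

**Lemma 4** *Let $n/m\to1/2$, and consider FM, or IFM($s$) with fixed $s\ge20$. With high probability there is $g^*\in\mathcal L$ with $\|g^*\|\le2$ and $\langle g^*,e\rangle=1$ such that, for all $g\in\mathcal L$ and $\gamma>0$,*

$$\|g-\Phi(g)\|\le\tfrac18\|\Phi(g)\|, \tag{3.2}$$

$$\|(g-\gamma g^*)-(\Phi(g)-\gamma e)\|\le\tfrac12\|g-\gamma g^*\|. \tag{3.3}$$

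*Proof* For FM take $g^*=e$. For IFM put $E(g)=g-\Phi(g)$ and $\eta=2^{1-s/2}\le1/512$. Let $R$ be the Chebyshev polynomial of degree $s$ for $[t_-,t_+]$, normalized by $R(0)=1$. Its maximum modulus on that interval is $2/(2^{s/2}+2^{-s/2})<\eta$. Thus $\|R(C)\|\le\eta$ with high probability. Since $g-R(C)g$ lies in the range of $\Pi_g$,

$$E(g)=(I-\Pi_g)R(C)g,\qquad\|E(g)\|\le\eta\|g\|. \tag{3.4}$$

This proves (3.2).

Given $\mathcal L$, the law of $C$ is invariant under rotations of $\mathcal L$, and $e$ is fixed. So the spectral measure of $C$ at $e$ tends to $\mu$.

The measure $t\,d\mu(t)$ is the semicircle law on $[t_-,t_+]$. Its orthonormal polynomial of degree $j$ is bounded by $j+1$ on that interval. As $t_+<3$, every polynomial $q$ of degree at most $s$ satisfies

$$\max_{[t_-,t_+]}q^2\le3\sum_{j=0}^s(j+1)^2\int q^2d\mu .$$

The constant on the right is strictly less than $(s+2)^3$, and these polynomials form a space of fixed dimension. Hence, with high probability, all of them satisfy

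$$\|q(C)\|\le\Lambda\|q(C)e\|,\qquad\Lambda=(s+2)^{3/2}.$$

Put $r=\eta/(1-\eta)$. For $s\ge20$ we have $r\Lambda\le1/4$. So every $g'$ in the ball $\mathcal B=\{g'\in\mathcal L:\|g'-e\|\le r\}$ satisfies $\|q(C)\|\le\frac43\Lambda\|q(C)g'\|$. We claim that

$$\|\Pi_g-\Pi_{g'}\|\le\tfrac43\Lambda\|g-g'\|\qquad(g\in\mathcal L,\ g'\in\mathcal B). \tag{3.5}$$

Each unit vector $q(C)g'$ in the range of $\Pi_{g'}$ is within $\frac43\Lambda\|g-g'\|$ of the vector $q(C)g$ in the range of $\Pi_g$. The first range has dimension $s$, because $C$ has more than $s$ distinct eigenvalues. The second has dimension at most $s$. If the right side of (3.5) is less than one, the dimensions are therefore equal, and $\|\Pi_g-\Pi_{g'}\|=\|(I-\Pi_g)\Pi_{g'}\|$ gives the claim. Otherwise (3.5) is trivial.

By (3.4),

$$E(g)-E(g')=(I-\Pi_g)R(C)(g-g')+(\Pi_{g'}-\Pi_g)R(C)g'.$$

Since $\eta\|g'\|\le\eta(1+r)=r$, we obtain

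$$\|E(g)-E(g')\|\le(\eta+\tfrac13)\|g-g'\|\le\tfrac12\|g-g'\|\qquad(g\in\mathcal L,\ g'\in\mathcal B). \tag{3.6}$$

Thus $g\mapsto e+E(g)$ is a contraction of $\mathcal B$ into itself. Its fixed point $g^*$ satisfies $\Phi(g^*)=e$, and so $\langle g^*,e\rangle=1$ by (3.1). Finally, (3.3) follows from (3.6) with $g'=g^*$ and from homogeneity. □

## 4 The FM and IFM iterations near the threshold

**Theorem 1** *Assume (2.4), and let $x_k$ be generated by FM, or by IFM($s$) with fixed $s\ge20$. Then, uniformly for $\tau$ in compact subsets of $(0,\infty)$,*

$$\sqrt K\,\big(f(x_{\lfloor K\tau\rfloor})-f^*\big)=\Psi_{\xi_m}(\tau)+o_P(1),\qquad 
K^{-1/4}\|Ax_{\lfloor K\tau\rfloor}\|=\rho_{\xi_m}(\tau)+o_P(1). \tag{4.1}$$

*The variable $\xi_m$ does not depend on the algorithm. It converges in law to $\alpha+\frac12\sqrt\beta\,Z$, and $\sqrt Kf^*=(-\xi_m)_++o_P(1)$.*

*Proof* The last sentence was proved in Section 2. We prove (4.1) in five steps.

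*Step 1: reduction to a deterministic sequence.* Suppose that (4.1) fails. Then, on some compact interval and for some $\varepsilon>0$, the error exceeds $\varepsilon$ with probability at least $\varepsilon$ for infinitely many $m$. Choose $M$ so that, with probability at least $1-\varepsilon/2$,

$$|\xi_m|\le M,\qquad U(\ell)\le M\ell^{3/4}\quad(\ell\ge1). \tag{4.2}$$

The other conclusions of Lemmas 2–4, the bounds on the singular values of $A$, and $\|b\|\to1$ hold with high probability, with errors tending slowly to zero. We can therefore select a deterministic sequence of instances which has all these properties, on which the error exceeds $\varepsilon$, and for which $\xi_m\to\xi$. It suffices to prove (4.1) along a subsequence of this sequence.

For $w\in\mathcal L$ define

$$F(w)=\tfrac K2\|(K^{-1/4}b-w)_+\|^2 .$$

This function is convex, and its gradient on $\mathcal L$ is $K$-Lipschitz. Put

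$$w_k=K^{-1/4}Ax_k,\qquad F_k=F(w_k)=\tfrac12\sqrt Kf(x_k),\qquad G_k=-\nabla F(w_k),\qquad D_k=\Phi(G_k).$$

Then $w_{k+1}=w_k+D_k/K$. By (3.1),

$$\delta_k:=F_k-F_{k+1}\ge\frac{\|D_k\|^2}{2K},\qquad F_k\le F_0\le\sqrt K. \tag{4.3}$$

*Step 2: the limit of $F$.* We have $U(\ell)=\min_X\{2F(AX)+\ell\|X\|^2\}$. Let $X_\ell$ be the minimizer. By Lemma 2(a) and concavity,

$$\|X_\ell\|^2\to\partial_\ell\Gamma(\ell,\xi)=\frac1{2\sqrt{\xi^2+2\ell}},\qquad 2F(AX_\ell)\to\Gamma(\ell,\xi)-\ell\,\partial_\ell\Gamma(\ell,\xi). \tag{4.4}$$

If $F(w)\le\sqrt K$, then $\|(-w)_+\|\le K^{-1/4}(\|b\|+\sqrt2)$. Applied to $w=AX_1$, this shows that $\|(-e)_+\|\to0$. Lemma 3 now gives

$$\big\|w-\|w\|e\big\|\to0,\qquad\|X\|^2-2\|w\|^2\to0, \tag{4.5}$$

uniformly over bounded $w=AX$ with $F(w)\le\sqrt K$.

Put $\rho_*=1/(2\sqrt{|\xi|})$, which is infinite if $\xi=0$, and define

$$\phi(a)=\frac12\Big(\frac1{4a}-\xi a\Big)^2\qquad(0<a<\rho_*).$$

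The relation $4a^2=(\xi^2+2\ell)^{-1/2}$ is a bijection between $a\in(0,\rho_*)$ and $\ell\in(0,\infty)$. Under it, $\partial_\ell\Gamma=2a^2$ and $\Gamma-\ell\,\partial_\ell\Gamma=2\phi(a)$. By (4.4) and (4.5), the points $z_a=AX_\ell$ satisfy

$$\|z_a-ae\|\to0,\qquad F(z_a)\to\phi(a). \tag{4.6}$$

Conversely, suppose that $F(w)\le\sqrt K$ and $\|w\|\to a$. Then $2F(w)\ge\Gamma(\ell,\xi)-2\ell a^2+o(1)$ for every $\ell$. Hence

$$\liminf F(w)\ge\phi(a)\ \text{ if }0<a<\rho_*,\qquad F(w)\to\infty\ \text{ if }a=0. \tag{4.7}$$

*Step 3: the initial phase.* The value $F_0$ tends to infinity, so we must exclude a jump of $w_k$ at time zero. In this step $c$ denotes constants depending only on $M$.

Let $j$ be an integer with $2^j\ge M$, and choose $\ell$ with $M\ell^{3/4}=2^j$. By (4.2), the point $z=AX_\ell$ satisfies $F(z)\le2^{j-1}$ and $\|z\|\le c2^{-j/6}$. Let $k_j$ be the first index with $F_k\le2^j$. For $k_{j+1}\le k<k_j$ put $r_k=\|w_k-z\|$. Convexity and (3.2) give

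$$\langle G_k,w_k-z\rangle\le-\frac{F_k}2,\qquad
\langle D_k-G_k,w_k-z\rangle\le\frac{\|D_k\|r_k}8\le\frac{F_k}4+\frac{\|D_k\|^2r_k^2}{64F_k}.$$

Expanding $\|w_{k+1}-z\|^2$ and using (4.3), we find

$$r_{k+1}^2+\frac{F_k}{2K}\le\Big(1+\frac{\delta_k}{16F_k}\Big)r_k^2+\frac{2\delta_k}K.$$

Over this range of $k$ we have $\sum\delta_k\le2^{j+1}$ and $\sum\delta_k/F_k\le2$. The range is empty unless $2^j<\sqrt K$, and in that case $2^{j+2}/K\le2^{2-j}$. Consequently

$$r_k^2+\frac{2^{j-1}(k-k_{j+1})}K\le\exp(1/8)\,\big(r_{k_{j+1}}^2+2^{2-j}\big)\qquad(k_{j+1}\le k\le k_j). \tag{4.8}$$

In particular $k_j$ is finite. The numbers $W_j=\max_{k\le k_j}\|w_k\|$ vanish for large $j$ and satisfy

$$W_j\le\exp(1/16)\,W_{j+1}+c2^{-j/6}.$$

Since $\exp(1/16)<2^{1/6}$, it follows that $W_j\le c2^{-j/6}$. Then (4.8) gives $k_j\le cK2^{-j}$.

Thus $F_{\lfloor K\tau\rfloor}$ is bounded for every $\tau>0$. Moreover, (4.3) and the Cauchy–Schwarz inequality give

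$$\max_{k\le K\tau}\|w_k\|\le c2^{-j/6}+\sqrt{2^{j+1}\tau}\qquad\text{whenever }2^j\ge M. \tag{4.9}$$

*Step 4: the limiting force.* Write $w(\tau)=w_{\lfloor K\tau\rfloor}$, and define $G(\tau)$ and $D(\tau)$ likewise. By Step 3, (4.3) and (3.2), $G$ and $D$ are bounded in $L^2$ on compact subintervals of $(0,\infty)$. Using also (4.5) and (4.9), we pass to a subsequence with these properties:

- $\|w(\tau)-\rho(\tau)e\|\to0$ locally uniformly, where $\rho\ge0$ is continuous on $[0,\infty)$, $\rho(0)=0$, and $\rho'\in L^2_{\rm loc}(0,\infty)$;
- $F(w(\tau))\to\mathcal E(\tau)$ for every $\tau>0$, where $\mathcal E$ is finite and nonincreasing;
- $\langle G,e\rangle\to\gamma$ weakly in $L^2_{\rm loc}(0,\infty)$.

We have $\int_{\tau_1}^{\tau_2}D=w(\tau_2)-w(\tau_1)+o(1)$ and $\langle g^*,e\rangle=1$. Hence both $\langle D,e\rangle$ and $\langle D,g^*\rangle$ tend weakly to $\rho'$.

By (4.7), $\rho(\tau)>0$ for $\tau>0$. Let $(0,\tau_*)$ be the largest interval starting at zero on which $\rho<\rho_*$. There $\mathcal E\ge\phi(\rho)$, again by (4.7). In the convexity inequality

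$$F(z_a)\ge F(w)-\langle G,z_a-w\rangle$$

we may pass to the weak limit, using (4.6). Doing so for rational $a$, we get, for almost every $\tau\in(0,\tau_*)$,

$$\phi(a)\ge\mathcal E(\tau)-\gamma(\tau)(a-\rho(\tau))\qquad\text{for all }a\in(0,\rho_*).$$

Taking $a=\rho(\tau)$ gives $\mathcal E=\phi(\rho)$ almost everywhere, and hence everywhere on $(0,\tau_*)$ by monotonicity. The inequality then shows that

$$\gamma=-\phi'(\rho)=\frac1{16\rho^3}-\xi^2\rho>0 \tag{4.10}$$

almost everywhere. We use this continuous version of $\gamma$. The convergence to $\mathcal E$ is locally uniform on $(0,\tau_*)$, because the functions are monotone and the limit is continuous.

*Step 5: the limiting speed.* We show that $\rho'=\gamma$. For FM this is immediate from $D=G$. For IFM, fix $[\tau_1,\tau_2]\subset(0,\tau_*)$, take all integrals over this interval, and put

$$p=G-\gamma g^*,\qquad d=D-\gamma e.$$

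Let $\chi_k$ be the coordinate projector onto the inequalities violated at $x_k$ or at $x_{k+1}$. The remaining rows contribute nothing to $F$ on the segment from $w_k$ to $w_{k+1}$. Therefore

$$K\delta_k\ge\langle G_k,D_k\rangle-\tfrac12\|\chi_kD_k\|^2. \tag{4.11}$$

If row $i$ is violated at a point $w$, then $\rho e_i<K^{-1/4}|b_i|+|w_i-\rho e_i|$. Since $\rho$ is bounded away from zero and $\|(-e)_+\|\to0$, it follows that $\|\chi_ke\|\to0$ uniformly on the interval. Thus $\|\chi_kD_k\|\le\|d\|+o(1)$.

The decrease of $F$ over the interval tends to $\phi(\rho(\tau_1))-\phi(\rho(\tau_2))=\int\gamma\rho'$. Summing (4.11), we obtain

$$\int\langle G,D\rangle\le\int\gamma\rho'+\frac12\int\|d\|^2+o(1).$$

On the other hand, the weak limits in Step 4 give

$$\int\langle p,d\rangle=\int\Big(\langle G,D\rangle-\gamma\langle G,e\rangle-\gamma\langle D,g^*\rangle+\gamma^2\Big)=\int\langle G,D\rangle-\int\gamma\rho'+o(1).$$

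Hence $\int(2\langle p,d\rangle-\|d\|^2)\le o(1)$. But (3.3) says that $\|p-d\|\le\frac12\|p\|$, which is equivalent to

$$\tfrac34\|p\|^2\le2\langle p,d\rangle-\|d\|^2 .$$

So $p\to0$ in $L^2$. Then $d\to0$ as well, and $\rho'=\gamma$.

By (4.10) we now have

$$(\rho^4)'=\tfrac14-4\xi^2\rho^4,\qquad\rho(0)=0.$$

The solution is $\rho_\xi$. It does not reach $\rho_*$ in finite time, so $\tau_*=\infty$. Finally,

$$\sqrt K\big(f(x_{\lfloor K\tau\rfloor})-f^*\big)\to2\phi(\rho_\xi(\tau))-(-\xi)_+=\Psi_\xi(\tau)$$

locally uniformly. This proves (4.1) along the subsequence, and hence the theorem. □

Let $k(t)$ be the first index with $f(x_k)-f^*\le t$, and put

$$\mathcal C(\delta)=-\tfrac14\log\Big(1-\big(\sqrt{1+\delta}-\sqrt\delta\,\big)^4\Big).$$

**Corollary 1** *Consider FM, or IFM($s$) with fixed $s\ge20$, and fix $\delta>0$.*

*(a) If $m=2n$, $k\to\infty$ and $k=o(m)$, then $8\sqrt k\,f(x_k)\to1$ in probability.*

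*(b) If $\Delta\to0$ and $\sqrt m\,|\Delta|\to\infty$, then $\Delta^2\,k(\delta|\Delta|)\to\mathcal C(\delta)$ in probability.*

*(c) If $m=2n$, then $k(\delta/\sqrt m)/m$ converges in law to $4Z^{-2}\,\mathcal C(2\delta/|Z|)$.*

*In (b) and (c), the ratio of the iteration counts of IFM($s$) and FM on the same instance tends to one in probability.*

*Proof* Apply Theorem 1 with $K=k$, $K=\Delta^{-2}$ and $K=m$, respectively. In (b), treat the two signs of $\Delta$ separately. We have $\Psi_0(\tau)=1/(8\sqrt\tau)$. For $\xi\ne0$, the function $\Psi_\xi$ decreases strictly from infinity to zero and takes the value $\delta$ at $\tau=\xi^{-2}\mathcal C(\delta/|\xi|)$. The last assertion holds because $\xi_m$ is common to both algorithms. □

**Remark 1** Theorem 1 also holds for gradient descent $x_{k+1}=x_k+\omega A^Ty_k$ with fixed $0<\omega\le1/4$, if $\tau$ is replaced by $\omega\tau/2$ on the right sides of (4.1). Indeed, in the equivalent norm $\omega^{-1/2}\|C^{-1/2}w\|$ this is an exact gradient method and $\nabla F$ is $K$-Lipschitz. So Step 3 applies in that norm, and (4.10) follows as before. Step 5 is replaced by the identity $\langle D_k,C^{-1}e\rangle=\omega\langle G_k,e\rangle$. Lemma 3 gives $\langle e,C^{-1}e\rangle\to2$, and hence $2\rho'=\omega\gamma$.

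## 5 The asymptotic convergence factor

Theorem 1 lets $m$ grow while the rescaled time stays fixed. We now let $k\to\infty$ first, for FM.

**Lemma 5** *For arbitrary $A$ and $b$ with $y_0\notin\mathcal L$, the FM residuals never vanish, and the ratios $\|y_{k+1}\|/\|y_k\|$ are nondecreasing. Their limit $\theta$ satisfies*

$$1-\theta\ge\min\{\|Py\|^2:\ y\ge0,\ \|y\|=1\}.$$

*Proof* Let $r_k=b-Ax_k$ and $P^\perp=I-P$. Then $r_{k+1}=r_k-Py_k$ and $r_k\le y_k$. Therefore

$$\langle y_{k+1},y_k\rangle\ge\langle r_{k+1},y_k\rangle=\|P^\perp y_k\|^2,$$

$$\|y_{k+1}\|^2=\langle y_{k+1},r_{k+1}\rangle\le\langle y_{k+1},P^\perp y_k\rangle\le\|P^\perp y_{k+1}\|\,\|P^\perp y_k\|.$$

Put $q_k=\|P^\perp y_k\|/\|y_k\|$. If $q_k>0$, then $y_{k+1}\neq0$ and $q_k^2\le\|y_{k+1}\|/\|y_k\|\le q_kq_{k+1}$. So $q_{k+1}\ge q_k$, and the ratio lies in $[q_k^2,q_{k+1}^2]$. Since $q_0>0$, the assertions follow by induction. □

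Define $\Theta(\sigma)=\frac12+\sqrt{\sigma(1-\sigma)}$. Note that $1-\Theta(1/2+\Delta)\sim\Delta^2$ as $\Delta\to0$.

**Theorem 2** *Consider FM in the Gaussian model.*

*(a) Let $n/m\to\sigma\in(0,1/2)$. With high probability, (1.2) has a unique minimizer $x^*$, and after finitely many steps the error $x_k-x^*$ obeys a linear stationary iteration. The spectral radius of that iteration tends to $\Theta(\sigma)$ in probability.*

*(b) Let $n/m\to\sigma\in[1/2,1)$ and $\sqrt m\,\Delta\to+\infty$. With high probability (1.1) is consistent, and*

$$1-\theta\ge(1-o_P(1))\,(1-\Theta(n/m)).$$

*If in addition $\Delta\to0$, then*

$$(1-o_P(1))\,\Delta^2\le1-\theta\le(4+o_P(1))\,\Delta^2 .$$

*Proof* (a) For $|J|>n$, the definition of $\Omega_J$ and the identity (2.3) remain valid at $\lambda=0$. On $\Omega_J$, the least squares solution of $A_Jx=b_J$ is the unique minimizer $x^*$ of $f$, and no residual vanishes there. These events are disjoint, and their total probability tends to one.

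FM is the gradient method with unit step for the convex function $\frac12\|(b-v)_+\|^2$ on $\mathcal L$, whose gradient is 1-Lipschitz. So $x_k\to x^*$, and for large $k$

$$x_{k+1}-x^*=(A^TA)^{-1}A_{J^c}^TA_{J^c}\,(x_k-x^*).$$

This matrix is invariant under sign changes. By (2.3), its law given $\Omega_J$ is that of $(W_1+W_2)^{-1}W_2$, where $W_1,W_2$ are independent Wishart matrices of order $n$ with $|J|$ and $m-|J|$ degrees of freedom. Also $|J|/m\to1/2$. When the degrees of freedom are both asymptotic to $m/2$, the largest eigenvalue of such a matrix tends to $(\sqrt{\sigma/2}+\sqrt{(1-\sigma)/2})^2$; see [3, 11]. This number is $\Theta(\sigma)$.

(b) With high probability $y_0=b_+\notin\mathcal L$, so Lemma 5 applies. Define $\psi\in(0,\pi/4)$ by $\cos(\pi/4-\psi)=\sqrt{n/m}$. Then $\sin2\psi=2\Delta$ and $\sin^2\psi=1-\Theta(n/m)$.

Fix $\varepsilon\in(0,1)$, and let $S$ be the set of unit vectors within angle $(1-\varepsilon)\psi$ of the nonnegative orthant. Apply (2.2) with $B=A^T$ and $\mathcal T=S\times\{0\}$. The angle between $-h'$ and the orthant is $\pi/4+O_P(m^{-1/2})$. Hence

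$$\|h\|+\min_{x\in S}\langle h',x\rangle\ge\cos(\pi/4-\psi)-\cos(\pi/4-(1-\varepsilon)\psi)-O_P(m^{-1/2}).$$

The difference of cosines is at least a positive constant times $\Delta$, and $\Delta\gg m^{-1/2}$. So with high probability $S$ misses $\ker A^T=\mathcal L^\perp$. This means that $\|Py\|\ge\sin((1-\varepsilon)\psi)\|y\|$ for all $y\ge0$. Lemma 5 gives the lower bound on $1-\theta$. In particular $\theta<1$, so $f^*=0$ and (1.1) is consistent.

Now let $\Delta\to0$, and take $K=\Delta^{-2}$ in Theorem 1, so that $\xi_m\to1$. Every ratio $\|y_{k+1}\|/\|y_k\|$ is at most $\theta$. Multiplying the ratios for $\lfloor K\tau\rfloor\le k<\lfloor K(\tau+1)\rfloor$, we get

$$K(1-\theta)\le-K\log\theta\le\frac12\log\frac{\Psi_1(\tau)}{\Psi_1(\tau+1)}+o_P(1).$$

As $\tau\to\infty$, $\Psi_1(\tau)\sim\exp(-8\tau)/16$. The first term on the right therefore tends to 4. □

## 6 Concluding remarks

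For Gaussian data near the threshold, FM and IFM($s$) with $s\ge20$ follow the explicit curve (1.3). The time scale is $\Delta^{-2}$ when $m^{-1/2}\ll|\Delta|\ll1$. At $m=2n$ the curve is a power law up to order $m$ iterations, and on that scale it remains random. The LSQR steps keep a nonzero relative error throughout. Step 5 of the proof shows why it costs nothing: the step settles into the one nearly feasible direction, where the orthogonality (3.1) fixes its length at the value that FM would give.

The experiments of [12] use uniformly distributed entries, $s=5$ and a tolerance of $10^{-12}$, so our theorems do not apply to them literally. The closest comparison is with Theorem 2(a). It gives $\Theta(0.2)=0.9$ and $\Theta(0.4)\approx0.9899$, or about 22 and 227 iterations per decimal digit in the limit. These figures are independent of $m$ and of the same order as the reported counts require. We have not run new experiments.

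Three questions remain open. The bound $s\ge20$ comes only from Lemma 4, and we do not know the smallest $s$ for which Theorem 1 holds. The sign symmetry of Lemma 1 extends to other symmetric continuous distributions, but our proofs of Lemmas 2–4 use Gaussian data. Finally, Theorem 2(b) determines the critical exponent on the consistent side, but leaves the constant between 1 and 4.

## References

1. Agoritsas, E., Biroli, G., Urbani, P., Zamponi, F.: Out-of-equilibrium dynamical mean-field equations for the perceptron model. J. Phys. A **51**, 085002 (2018)
2. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
3. Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer, New York (2010)
4. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
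5. Bramley, R., Winnicka, B.: Solving linear inequalities in a least squares sense. SIAM J. Sci. Comput. **17**, 275–286 (1996)
6. Celentano, M., Cheng, C., Montanari, A.: The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572 (2021)
7. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. **14**, 326–334 (1965)
8. Dax, A.: A hybrid algorithm for solving linear inequalities in a least squares sense. Numer. Algor. **50**, 97–114 (2009)
9. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. **1317**, 84–106 (1988)
10. Hwang, S., Ikeda, H.: Force balance controls the relaxation time of the gradient descent algorithm in the satisfiable phase. Phys. Rev. E **101**, 052308 (2020)
11. Johnstone, I.M.: Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. Ann. Statist. **36**, 2638–2716 (2008)
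12. Lei, Y.: The inexact fixed matrix iteration for solving large linear inequalities in a least squares sense. Numer. Algor. **69**, 227–251 (2015)
13. Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. **35**, 641–654 (2010)
14. Manacorda, A., Zamponi, F.: Gradient descent dynamics and the jamming transition in infinite dimensions. J. Phys. A **55**, 334001 (2022)
15. Oymak, S., Recht, B., Soltanolkotabi, M.: Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inform. Theory **64**, 4129–4158 (2018)
16. Paige, C.C., Saunders, M.A.: LSQR: an algorithm for sparse linear equations and sparse least squares. ACM Trans. Math. Software **8**, 43–71 (1982)
17. Paquette, C., van Merriënboer, B., Paquette, E., Pedregosa, F.: Halting time is predictable for large models: a universality property and average-case analysis. Found. Comput. Math. **23**, 597–673 (2023)
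18. Sandier, E., Serfaty, S.: Gamma-convergence of gradient flows with applications to Ginzburg–Landau. Comm. Pure Appl. Math. **57**, 1627–1672 (2004)
19. Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. Proc. Mach. Learn. Res. **40**, 1683–1709 (2015)
20. Wendel, J.G.: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
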